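# A short proof of Shapiro's second-order conditions for nonlinear semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite program with twice continuously differentiable data and a local minimizer at which the Mangasarian–Fromovitz condition holds. Shapiro proved that every critical direction then has a Lagrange multiplier for which the Hessian of the Lagrangian, plus a curvature term, is nonnegative in that direction. We derive this theorem from one polynomial matrix identity, Taylor's formula and one separation of convex sets. A similar computation shows that strict inequality in all nonzero critical directions implies quadratic growth. Shapiro's necessary and sufficient conditions under transversality and strict complementarity follow. The results are known; the contribution is the proof.

*Keywords:* Semidefinite programming; Second-order optimality conditions; Curvature term; Congruence; Separation

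## 1. Introduction

This note is concerned with the program

$$\text{(P)}\qquad \min_{x\in\mathbb R^m} f(x)\quad\text{subject to } G(x)\preceq 0,$$

where $G$ takes values in the space $\mathcal S_n$ of real symmetric $n\times n$ matrices. Its second-order optimality conditions were found by Shapiro [12, Theorems 8 and 9]. They contain a term, absent in ordinary nonlinear programming, which reflects the curvature of the cone $\mathcal K$ of positive semidefinite matrices.

In [12] the necessary condition is deduced from an abstract theorem of Cominetti [4] (cf. [8]). This requires the second-order tangent sets of $\mathcal K$, which are computed from second-order directional derivatives of eigenvalues. Sufficiency is referred to [13]. Later proofs rest on a local reduction of the cone [3] or on parabolic regularity [11]. More elementary derivations exist, but they do not give the necessary condition in full. Forsgren [6] works on a subspace of directions under a regularity condition of linear independence type. Jarre [7] assumes strict complementarity, and Lourenço, Fukuda and Fukushima [9] assume both strict complementarity and transversality.

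We prove the necessary condition on the whole critical cone, under the Mangasarian–Fromovitz condition alone. The key fact is that each tangent direction of the cone is the velocity of an explicit parabola lying in the cone. Section 2 fixes the first-order terminology, Section 3 exhibits the parabola, and Section 4 contains the optimality conditions and a comparison with the closest earlier arguments. The sensitivity results of [12] are not treated. Apart from linear algebra and Taylor's formula, we use only the fact that two disjoint nonempty convex sets in a Euclidean space can be separated by a nonzero linear functional.

Throughout, $x_0$ is a feasible point, and $f$ and $G$ are twice continuously differentiable near $x_0$. We write $X\bullet Y=\operatorname{tr}XY$ and

$$A=G(x_0),\qquad Dy=\sum_i y_i\frac{\partial G(x_0)}{\partial x_i},\qquad G''(y)=\sum_{i,j}y_iy_j\frac{\partial^2G(x_0)}{\partial x_i\partial x_j}.$$

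The Moore–Penrose inverse of $A$ is $A^\dagger$, and $\Pi=I-AA^\dagger$ is the orthogonal projector onto $\ker A$. Two elementary facts are used without comment. If $\Omega\in\mathcal S_n$ and $A\Omega=0$, then $\Pi\Omega=\Omega\Pi=\Omega$. If $\Omega\succeq0$ and $X\preceq0$, then $\Omega\bullet X=-\|(-X)^{1/2}\Omega^{1/2}\|_F^2\le0$, with equality only if $X\Omega=0$.

## 2. First-order conditions

A *generalized multiplier* is a nonzero pair $(\alpha,\Omega)$, with $\alpha\ge0$ and $\Omega\succeq0$, such that

$$\alpha\nabla f(x_0)^{\mathrm T}z+\Omega\bullet Dz=0\quad\text{for all } z\in\mathbb R^m,\qquad A\Omega=0. \tag{1}$$

When $\alpha=1$ we call $\Omega$ a *Lagrange multiplier*. In terms of $L(x,\Omega)=f(x)+\Omega\bullet G(x)$, the first equation then reads $\nabla_xL(x_0,\Omega)=0$. The existence of multipliers at a local minimizer will come out of the proof below.

Three regularity conditions appear in [12]. Let $r=\operatorname{rank}A$, and let $\mathcal W_r$ be the manifold of symmetric matrices of rank $r$.

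- The *MF-condition* holds if $A+Dh\prec0$ for some $h\in\mathbb R^m$.
- *Transversality* holds if $\mathcal S_n=T(\mathcal W_r,A)+D\mathbb R^m$, where $T(\mathcal W_r,A)$ is the tangent space of $\mathcal W_r$ at $A$.
- A Lagrange multiplier $\Omega$ is *strictly complementary* if $\operatorname{rank}\Omega=n-r$.

## 3. Geometry of the cone: an explicit parabola

**Proposition 1.** *For $B\in\mathcal S_n$ put $C=\frac12A^\dagger B(I+\Pi)$ and $R=C^{\mathrm T}AC$. Then, for all $t\in\mathbb R$,*

$$A+tB+t^2R=(I+tC)^{\mathrm T}A(I+tC)+t\,\Pi B\Pi. \tag{2}$$

*In particular, if $\Pi B\Pi\preceq0$, then $A+tB+t^2R\preceq0$ for all $t\ge0$. Moreover,*

$$\Omega\bullet R=\Omega\bullet(BA^\dagger B)\quad\text{whenever } \Omega\in\mathcal S_n \text{ and } A\Omega=0. \tag{3}$$

**Proof.** We have $AC=\frac12(I-\Pi)B(I+\Pi)$. Adding the transpose gives $AC+C^{\mathrm T}A=B-\Pi B\Pi$, which is (2). Next, $R=\frac14(I+\Pi)BA^\dagger B(I+\Pi)$, and $A\Omega=0$ implies $(I+\Pi)\Omega(I+\Pi)=4\Omega$. This gives (3). $\square$

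Identity (2) also yields the familiar descriptions of the tangent cone and the tangent space. We need them only to translate the geometric language of [12]. Here $T(-\mathcal K,A)$ is the set of $B$ with $\operatorname{dist}(A+tB,-\mathcal K)=o(t)$ as $t\downarrow0$.

**Corollary 2.** *We have $T(-\mathcal K,A)=\{B\mid \Pi B\Pi\preceq0\}$ and $T(\mathcal W_r,A)=\{B\mid\Pi B\Pi=0\}$.*

**Proof.** If $A+tB+o(t)\preceq0$, multiply by $\Pi$ on both sides, divide by $t$ and let $t\downarrow0$ to get $\Pi B\Pi\preceq0$. The converse follows from Proposition 1.

If $\Pi B\Pi=0$, the curve (2) has rank $r$ for small $t$, so $B$ is tangent to $\mathcal W_r$. Otherwise choose $v\in\ker A$ with $v^{\mathrm T}Bv\ne0$. Let the columns of $U$ be a basis of the range of $A$, and put $M=[U,v]$. Then

$$\det\big(M^{\mathrm T}(A+tB+o(t))M\big)=t\,(v^{\mathrm T}Bv)\det(U^{\mathrm T}AU)+o(t).$$

So every curve through $A$ with velocity $B$ has rank greater than $r$ for small $t\neq0$. $\square$

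## 4. Second-order analysis

By Corollary 2, the *critical cone*, consisting of the $y$ with $\nabla f(x_0)^{\mathrm T}y\le0$ and $Dy\in T(-\mathcal K,A)$, is

$$\mathcal C=\{y\in\mathbb R^m\mid \nabla f(x_0)^{\mathrm T}y\le0,\ \Pi(Dy)\Pi\preceq0\}.$$

In [12] the first inequality is an equation. The two cones coincide as soon as a Lagrange multiplier $\Omega$ exists, because (1) gives

$$\nabla f(x_0)^{\mathrm T}y=-\Omega\bullet\big(\Pi(Dy)\Pi\big)\quad\text{for all } y, \tag{4}$$

and the right side is nonnegative on $\mathcal C$.

For $y\in\mathbb R^m$ and $B=Dy$ define

$$q(y,\alpha,\Omega)=\alpha\,y^{\mathrm T}\nabla^2f(x_0)y+\Omega\bullet G''(y)-2\,\Omega\bullet(BA^\dagger B).$$

For $\alpha=1$ this is the quadratic form of [12]:

$$q(y,1,\Omega)=y^{\mathrm T}\nabla^2_{xx}L(x_0,\Omega)y+y^{\mathrm T}H(x_0,\Omega)y,\qquad [H(x_0,\Omega)]_{ij}=-2\,\Omega\bullet\Big(\frac{\partial G(x_0)}{\partial x_i}A^\dagger\frac{\partial G(x_0)}{\partial x_j}\Big).$$

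The last sentence of the following theorem is [12, Theorem 8].

**Theorem 3.** *Let $x_0$ be a local minimizer of* (P). *For every $y\in\mathcal C$ there is a generalized multiplier $(\alpha,\Omega)$ with $q(y,\alpha,\Omega)\ge0$. If the MF-condition holds, one can take $\alpha=1$.*

**Proof.** Let $B=Dy$ and let $R$ be as in Proposition 1. For $z\in\mathbb R^m$ and $a\in\mathbb R$ put

$$\varphi(z)=\nabla f(x_0)^{\mathrm T}z+\tfrac12y^{\mathrm T}\nabla^2f(x_0)y,\qquad \Phi(z,a)=Dz+aA+\tfrac12G''(y)-R.$$

Along $x(t)=x_0+ty+t^2z$, $t\downarrow0$, Taylor's formula gives

$$\begin{aligned} f(x(t))-f(x_0)&=\big[t\nabla f(x_0)^{\mathrm T}y\big]+t^2\varphi(z)+o(t^2),\\ (1+at^2)\,G(x(t))&=\big[A+tB+t^2R\big]+t^2\Phi(z,a)+o(t^2).\end{aligned}$$

The first bracket is nonpositive since $y\in\mathcal C$, and the second is negative semidefinite by Proposition 1. If $\varphi(z)<0$ and $\Phi(z,a)\prec0$, then for small $t>0$ the point $x(t)$ would be feasible with $f(x(t))<f(x_0)$. Hence the range of the affine map $(\varphi,\Phi)$ does not meet the convex cone $\{(s,X)\mid s<0,\ X\prec0\}$. Separating the two sets, we obtain a nonzero pair $(\alpha,\Omega)$, with $\alpha\ge0$ and $\Omega\succeq0$, such that

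$$\alpha\varphi(z)+\Omega\bullet\Phi(z,a)\ge0\quad\text{for all } z,a. \tag{5}$$

An affine function that is bounded below is constant. The vanishing of the coefficient of $z$ is the first equation in (1). The vanishing of the coefficient of $a$ means $\Omega\bullet A=0$, and hence $A\Omega=0$. By (3), the constant term in (5) is $\frac12q(y,\alpha,\Omega)$, which is therefore nonnegative.

Finally, let $A+Dh\prec0$. If $\alpha=0$, then (1) gives $\Omega\bullet(A+Dh)=0$, which forces $\Omega=0$. Thus $\alpha>0$, and we divide the pair by $\alpha$. $\square$

The converse is due in this generality to Bonnans, Cominetti and Shapiro [2] (see also [3]). It too comes from a congruence, now applied to $G(x)$ instead of $A$.

**Theorem 4.** *Let $x_0$ be feasible. Suppose that for every nonzero $y\in\mathcal C$ there is a generalized multiplier $(\alpha,\Omega)$ with $q(y,\alpha,\Omega)>0$. Then there is $c>0$ such that $f(x)\ge f(x_0)+c\|x-x_0\|^2$ for all feasible $x$ near $x_0$.*

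**Proof.** Otherwise there are feasible points $x_k\to x_0$ with $f(x_k)<f(x_0)+t_k^2/k$, where $t_k=\|x_k-x_0\|>0$. Passing to a subsequence, we may assume that $(x_k-x_0)/t_k\to y\ne0$. Put $B=Dy$. Then $\nabla f(x_0)^{\mathrm T}y\le0$ and

$$G(x_k)=A+t_kB+o(t_k)\preceq0. \tag{6}$$

Hence $\Pi B\Pi\preceq0$ and $y\in\mathcal C$. Choose $(\alpha,\Omega)$ for this $y$, and let $S_k=I-t_kA^\dagger B$. Expand the product below and insert (6) in the terms that carry a factor $t_k$:

$$0\succeq S_k^{\mathrm T}G(x_k)S_k=G(x_k)-t_k(BA^\dagger A+AA^\dagger B)-t_k^2BA^\dagger B+o(t_k^2).$$

Since $\Omega\succeq0$ and $A\Omega=0$, it follows that

$$\Omega\bullet G(x_k)\le t_k^2\,\Omega\bullet(BA^\dagger B)+o(t_k^2).$$

By (1), the function $\ell=\alpha f+\Omega\bullet G$ satisfies $\ell(x_0)=\alpha f(x_0)$ and $\nabla\ell(x_0)=0$. Therefore

$$\tfrac12t_k^2\,y^{\mathrm T}\nabla^2\ell(x_0)y+o(t_k^2)=\alpha\big(f(x_k)-f(x_0)\big)+\Omega\bullet G(x_k)\le t_k^2\,\Omega\bullet(BA^\dagger B)+o(t_k^2).$$

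Dividing by $t_k^2$ and passing to the limit gives $q(y,\alpha,\Omega)\le0$, a contradiction. $\square$

We now specialize to [12, Theorem 9]. By Corollary 2, the subspace occurring there is

$$\mathcal L=\{y\mid Dy\in T(\mathcal W_r,A)\}=\{y\mid\Pi(Dy)\Pi=0\}.$$

**Theorem 5.** *Let $x_0$ be feasible, let transversality hold, and let $\Omega_0$ be a strictly complementary Lagrange multiplier. If $x_0$ is a local minimizer, then $q(y,1,\Omega_0)\ge0$ for all $y\in\mathcal L$. Conversely, if $q(y,1,\Omega_0)>0$ for all nonzero $y\in\mathcal L$, then $x_0$ is a strict local minimizer, with quadratic growth as in Theorem 4.*

**Proof.** By (4), $\mathcal L\subset\mathcal C$. If $y\in\mathcal C$, then (4) forces $\Omega_0\bullet(\Pi(Dy)\Pi)=0$. The columns of $\Pi(Dy)\Pi$ therefore lie in $\ker\Omega_0\cap\ker A$, which is $\{0\}$ by strict complementarity. Thus $\mathcal C=\mathcal L$, and Theorem 4 gives the second assertion.

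Let $(\alpha,\Omega)$ be any generalized multiplier and put $\Delta=\Omega-\alpha\Omega_0$. By (1), $\Delta$ is orthogonal to $D\mathbb R^m$. Since $\Delta=\Pi\Delta\Pi$, it is also orthogonal to $T(\mathcal W_r,A)$. Transversality gives $\Delta=0$. So every generalized multiplier is a positive multiple of $(1,\Omega_0)$, and Theorem 3 gives the first assertion. $\square$

**Remarks.** Testing optimality along parabolic arcs and then passing to multipliers is classical (cf. [1]), and so is the sequential scheme in the proof of Theorem 4. Conditions with generalized multipliers can be found in [3]. What shortens the proof of Theorem 3 is that the second-order tangent set is replaced by the single line $\{2R-2aA\mid a\in\mathbb R\}$ inside it. The matrix $R$ supplies the curvature term, and the scalar $a$ supplies complementarity. Since only strictly feasible arcs are used, no metric regularity is needed to restore feasibility.

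When $\Pi B\Pi=0$ and $A=-FF^{\mathrm T}$, the parabola (2) is $-(F+tC^{\mathrm T}F)(F+tC^{\mathrm T}F)^{\mathrm T}$. In this factored form, that case of Proposition 1 is essentially Lemma 2.2 of Ding and Wright [5], who use it to compare conditions on a subspace with those of a squared-variable reformulation (cf. [9]). The additional term $t\,\Pi B\Pi$ is what reaches the whole critical cone.

The shortest earlier route to Theorem 3 known to us is reduction [3]. One replaces the constraint locally by a smaller one that vanishes at $x_0$, using an eigenprojector or a Schur complement (for the latter see, e.g., [14]). One then proves second-order conditions at the vertex of the smaller cone, differentiates the reduction map twice, and transfers multipliers and critical directions back. In the proof above only the separation step remains. There is no reduced problem, and no eigenprojector or matrix inverse is differentiated.

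For Theorem 4 the closest work is the elementary proof of Mehlitz [10], which proceeds by computing the second subderivative of the indicator function of the cone. Here that computation is replaced by the single inequality $\Omega\bullet(S_k^{\mathrm T}G(x_k)S_k)\le0$. The matrix $S_k$ may be viewed as a first-order substitute for the block elimination behind the Schur complement.

## References

[1] A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, *Journal of Optimization Theory and Applications* 31 (1980) 143–165.

[2] J.F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets, *SIAM Journal on Optimization* 9 (1999) 466–492.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[4] R. Cominetti, Metric regularity, tangent sets and second order optimality conditions, *Applied Mathematics and Optimization* 21 (1990) 265–287.

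[5] L. Ding and S.J. Wright, On squared-variable formulations for nonlinear semidefinite programming, arXiv:2502.02099 (2025).

[6] A. Forsgren, Optimality conditions for nonconvex semidefinite programming, *Mathematical Programming* 88 (2000) 105–128.

[7] F. Jarre, Elementary optimality conditions for nonlinear SDPs, in: M.F. Anjos and J.B. Lasserre, eds., *Handbook on Semidefinite, Conic and Polynomial Optimization* (Springer, New York, 2012).

[8] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second order necessary conditions for minimization problems, *Mathematical Programming* 41 (1988) 73–96.

[9] B.F. Lourenço, E.H. Fukuda and M. Fukushima, Optimality conditions for nonlinear semidefinite programming via squared slack variables, *Mathematical Programming* 168 (2018) 177–200.

[10] P. Mehlitz, A simple proof of second-order sufficient optimality conditions in nonlinear semidefinite optimization, *Journal of Nonsmooth Analysis and Optimization* 4 (2023).

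[11] A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, Parabolic regularity in geometric variational analysis, *Transactions of the American Mathematical Society* 374 (2021) 1711–1763.

[12] A. Shapiro, First and second order analysis of nonlinear semidefinite programs, *Mathematical Programming* 77 (1997) 301–320.

[13] A. Shapiro and M.K.H. Fan, On eigenvalue optimization, *SIAM Journal on Optimization* 5 (1995) 552–569.

[14] X. Zheng and C. Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632 (2026).
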